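# Hot neural networks are consistent, up to a critical temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ji, Li and Telgarsky proved that early-stopped gradient descent on wide shallow ReLU networks is universally consistent when the temperature $\rho$, which scales the network's output, tends to zero. We ask how *large* the temperature may be. With $n$ samples in dimension $d\ge3$, we show that $t$ steps on a wide network are universally consistent if and only if
$$(1+\rho)^{2(d+1)/3}\ll t\ll n^{(d+1)/d}.$$
The same condition governs logistic risk, calibration and misclassification. The critical temperature is therefore $n^{3/(2d)}$. We also determine how a hot network fails when stopped too soon. It is fully confident at nearly every input, it predicts each label with the correct local frequency, and its training and test errors both converge to the asymptotic error of the one-nearest-neighbor rule.

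## 1 Overview and main result

A randomly initialized network starts out as a random function, and training must erase that function before it can estimate the conditional law of noisy labels. Ji, Li and Telgarsky [JLT21] avoid this difficulty by multiplying the network by a temperature $\rho\to0$, and they leave the role of $\rho$ as an open problem. This paper keeps their network and algorithm and lets the temperature grow. There are three contributions.

1. **An exact consistency window.** We characterize the temperatures and stopping times that give universal consistency, with no logarithmic gaps.
2. **A critical temperature.** A consistent stopping time exists exactly when $\rho=o(n^{3/(2d)})$. Beyond that point, every iterate can be miscalibrated.
3. **Overconfidence without overfitting.** Before the window opens, a hot network passes through a long phase whose limiting errors we compute exactly.

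### 1.1 Main result: the consistency window

Fix $d\ge3$ and let $\mathcal X$ be the unit ball of $\mathbb R^d$. The sample $((x_k,y_k))_{k=1}^n$ is iid from a Borel distribution $\mu$ on $\mathcal X\times\{\pm1\}$, with marginal $\mu_x$ and conditional $p(x)=\Pr[y=1\mid x]$. Put $\ell(r)=\ln(1+e^{-r})$ and $\phi(r)=1/(1+e^{-r})$. Write $\mathcal R$ and $\widehat{\mathcal R}$ for the population and empirical logistic risks, and $\mathcal R_z$ for the misclassification risk, with $\operatorname{sgn}(0)=1$. Bars denote infima over measurable functions.

With $\tilde x=(x,1)/\sqrt2$ and $\sigma(r)=\max\{r,0\}$, the network and its training rule are
$$f(x;W)=\frac{\rho}{\sqrt m}\sum_{j=1}^m a_j\sigma(w_j^\top\tilde x),\qquad W_{i+1}=W_i-\frac4{\rho^2}\nabla\widehat{\mathcal R}(W_i).$$
The $a_j$ are untrained uniform signs, $W_0$ is standard Gaussian, and $\sigma'(0)=1$. The output $\hat f$ is the network of least empirical risk among $W_0,\dots,W_t$. All results also hold for the last iterate.

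A *schedule* is a deterministic sequence $(\rho,t,m)$ indexed by $n$, with $t\ge1$. It is *wide* if
$$\omega:=\min\{1,\rho\}\sqrt m\quad\text{satisfies}\quad\omega\ge t^5\ \text{ and }\ \omega\to\infty.$$
The schedule of [JLT21] has $t=n^{1-\xi}/8$, $m=n^{40(1-\xi)/3}$ and $\rho=m^{-1/8}$ for a fixed $\xi\in(0,1)$, and it is wide. We write $a\ll b$ for $a/b\to0$, and set
$$\gamma:=2(d+1)/3.$$

**Theorem 1.1.** *For a wide schedule, the following are equivalent. Limits are in probability.*

1. *For every $\mu$, $\mathcal R(\hat f)\to\overline{\mathcal R}$.*
2. *For every $\mu$, $\int(\phi(\hat f)-p)^2\,d\mu_x\to0$.*
3. *For every $\mu$, $\mathcal R_z(\hat f)\to\overline{\mathcal R}_z$.*
4. *$(1+\rho)^\gamma\ll t\ll n^{1+1/d}$.*

*In particular, a sequence of temperatures belongs to some universally consistent wide schedule if and only if $\rho\ll n^{3/(2d)}$.*

**Remark 1.2.**

1. **(Cooling is unnecessary.)** The choice $\rho=1$, $t=n$, $m=n^{10}$ is universally consistent. For $d=3$, the window is $(1+\rho)^{8/3}\ll t\ll n^{4/3}$, and any $\rho\ll\sqrt n$ can be used.
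2. **(Dependence on dimension.)** The $d=3$ window also suffices for $d\le2$, by padding inputs with zeros. A temperature sequence is usable in every dimension exactly when $\rho\le n^{o(1)}$.
3. **(Simple counterexamples.)** When $t\to\infty$, failure outside the window already occurs with uniform inputs and a constant $p$.

Above the critical temperature, choosing the iterate by validation does not restore calibration.

**Proposition 1.3.** *Let $\mu_x$ be uniform and $p\equiv1/2$. For a wide schedule with $m\ge n^6$ and $\liminf\rho/n^{3/(2d)}>0$, there is $c>0$ such that, with probability tending to one,*
$$\min_{i\le t}\int\big(\phi(f(x;W_i))-p\big)^2\,d\mu_x\ge c.$$

### 1.2 What if we stop too soon?

The initial logits have size $\rho$, and each step changes them by $O(1)$. One might therefore expect about $\rho$ steps to erase the initialization, but Theorem 1.1 demands $\rho^\gamma$. The next result describes the time in between.

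**Theorem 1.4.** *Let $\mu_x$ have a density and let $p$ be arbitrary. Suppose a wide schedule satisfies*
$$\rho\ll t\ll\min\{\rho^\gamma,\ \rho\,n^{1-1/(2d)}\}.$$
*Then the following hold in probability.*

1. *(Full confidence.) $\int\min\{\phi(\hat f),1-\phi(\hat f)\}\,d\mu_x\to0$.*
2. *(Correct frequencies.) For every Borel set $S$, $\mu_x(S\cap\{\hat f\ge0\})\to\int_Sp\,d\mu_x$.*
3. *(Exact errors.) The calibration error $\int(\phi(\hat f)-p)^2d\mu_x$ tends to $\int p(1-p)\,d\mu_x$. The training and test misclassification rates both tend to*
$$2\int p(1-p)\,d\mu_x.$$
4. *(Diverging loss.) If $\overline{\mathcal R}>0$, then $\mathcal R(\hat f)$ has exact order $(\rho^\gamma/t)^{3/(2d-1)}$: the ratio and its reciprocal are bounded in probability.*

The misclassification limit is the Cover–Hart risk of the one-nearest-neighbor rule [CH67]. That rule reaches it by copying noisy labels. The network reaches it with no generalization gap, using the randomness left in its initialization. It renders $p$ as a printer renders gray, by a fine pattern of black and white.

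Below the critical temperature, the minimum in the hypothesis is $\rho^\gamma$. The error therefore passes from the Cover–Hart risk to the Bayes risk as $t$ crosses the scale $\rho^\gamma$.

### 1.3 Related work

**Consistency.** The closest result is [JLT21], which proves almost sure consistency for the schedule above. Entropy conditions for consistency of regularized kernel classifiers go back to Steinwart [Ste05]. Early stopping has also been analyzed for wide networks with the square loss [LXCL23], and for linear logistic models [WBTY25, BLR26].

**Initialization noise.** The output scale is the laziness parameter of [COB19]. The error caused by a random initial function was identified in [ZXLM20], and [MCN21] reports severe memorization at large scales. For linear predictors, [XJ26] approximates logistic gradient descent from a large initialization.

Closest to our setting, Chen, Li and Lin [CLL24] compute the smoothness of the initial Gaussian process relative to the tangent kernel. They deduce an $n^{-3/(d+3)}$ lower bound for square-loss regression at a fixed scale. The exponents in Theorem 1.1 can be guessed from that smoothness by a bias–variance calculation. The contribution here is the exact equivalence, over all distributions and for nonlinear logistic dynamics, including necessity for classification. Theorem 1.4 depends on saturation of the sigmoid, which the square loss lacks.

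**Interpolation and calibration.** Sobolev kernel interpolation is inconsistent for regression in fixed dimension [RZ19, Buc22, HHLS23]. Our treatment of late stopping borrows their comparison with a sum of disjoint bumps. Nakkiran and Bansal [NB20] observed that interpolating classifiers reproduce local label frequencies. Theorem 1.4 proves this behavior for networks that do not interpolate.

### 1.4 Further notation and technical background

Let $P$ and $P_n$ denote population and sample averages, and $\ell_u(x,y)=\ell(yu(x))$. Constants $c,C$ do not depend on $n$. Put
$$s=(d+1)/2\ge2,\qquad q=d/s>1.$$
Write $f(\cdot;W_0)=\rho G$, where $G$ is defined on all of $\mathbb R^d$. The tangent kernel and the covariance of $G$ are
$$K(x,x')=\tilde x^\top\tilde x'\Pr[w^\top\tilde x\ge0,\ w^\top\tilde x'\ge0],\qquad \Sigma(x,x')=\mathbb E\,\sigma(w^\top\tilde x)\sigma(w^\top\tilde x').$$
Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $K$ on $\mathcal X$, with norm $\|\cdot\|$. Since $K(x,x)\le1/2$, we have $\|u\|_\infty\le\|u\|$. We use five standard facts.

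**(F1) Sobolev spaces.** Up to equivalent norms, $\mathcal H=H^s(\mathcal X)$ and the RKHS of $\Sigma$ is $H^{s+1}(\mathcal X)$.

Indeed, on $S^d$, the degree-$k$ Funk–Hecke coefficient of the step function ($\alpha=0$) or the ReLU ($\alpha=1$) vanishes when $k>\alpha$ and $k\equiv\alpha\pmod 2$. Otherwise it has exact order $(1+k)^{-s-\alpha}$ [Bac17, Appendix D]. Odd or even extension then gives all of $H^{s+\alpha}$ on a closed cap inside an open hemisphere. Pull back by $x\mapsto\tilde x/|\tilde x|$. Finally, $|\tilde x|$ and the coordinates of $\tilde x$ are smooth multipliers, and one coordinate is constant.

**(F2) Entropy** [BS67]. The unit ball of $\mathcal H$ has a sup-norm $\epsilon$-cover of size $\exp(C\epsilon^{-q})$.

**(F3) Local estimates.** For disjoint cubes $Q\subset\mathcal X$ of side $b$, the Sobolev seminorms satisfy $\sum_Q|u|_{H^s(Q)}^2\le C\|u\|^2$. Let $\mathcal P$ be the polynomials of degree less than $s$. The Bramble–Hilbert lemma [DS80] and Sobolev embedding give, for $x,x'\in Q$,
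$$\inf_{\pi\in\mathcal P}\|u-\pi\|_{L^2(Q)}\le Cb^s|u|_{H^s(Q)},\qquad |u(x)-u(x')|\le CM_Q\sqrt{|x-x'|/b},$$
where $M_Q=b^{-d}\int_Q|u|+\sqrt b\,|u|_{H^s(Q)}$.

**(F4) Interpolation and bumps.** For integers $l\geq 0$, $\|u\|_{H^{l+1/2}}^2\le C\|u\|_{H^l}\|u\|_{H^{l+1}}$. A *bump* of radius $r\le1$ at $x$ is $\zeta((\cdot-x)/r)$, where $\zeta$ is a fixed smooth function supported in the open unit ball, with $\zeta(0)=1$. Disjoint bumps satisfy
$$\Big\|\sum_kc_k\zeta_k\Big\|_{H^l}^2\le C\sum_kc_k^2r_k^{d-2l}.$$
For equal radii, interpolation extends this to half-integers $l$.

**(F5) Gaussian coupling.** Fix $N$ inputs and $\delta>0$ with $N^{5/2}/(\delta^3\sqrt m)\to0$. The values of $G$ at these inputs can be coupled with a centered Gaussian vector of the same covariance, at Euclidean distance at most $3\delta$, with probability $1-o(1)$ uniformly in the inputs. This is Yurinskii's coupling [Pol02, Chapter 10, Theorem 10], since the third absolute moments of the $m$ summands total $O(N^{3/2}/\sqrt m)$.

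## 2 Discussion and proof sketch of Theorem 1.1

### 2.1 Key technical lemmas

At spatial scale $h$, the initial function fluctuates by $\rho h^{3/2}$. The first lemma bounds the cost of removing all coarser fluctuations.

**Lemma 2.1.** *For $h\in(0,1]$ there is a decomposition $G=G_h+D_h$, depending only on the initialization, with*
$$\mathbb E\|G_h\|^2\le Ch^{3-2s},\qquad\sup_{x\in\mathcal X}\mathbb E\,D_h(x)^2\le Ch^3.$$

The second says that a correction of this norm cannot remove the finer fluctuations on any appreciable set.

**Lemma 2.2.** *Let $h=h_n\in(0,1]$ satisfy $mh\to\infty$. For every $C_0$,*
$$\lim_{\epsilon\downarrow0}\ \limsup_{n}\ \mathbb E\sup_{\|u\|\le C_0h^{-s}}\operatorname{vol}\{x\in\mathcal X:|h^{-3/2}G(x)+u(x)|\le\epsilon\}=0.$$

### 2.2 Generalization analysis

The relevant predictors have norm of order $\sqrt t$, which can greatly exceed $\sqrt n$. We therefore treat the bounded part of the loss and its tail separately.

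**Lemma 2.3.** *Let $B=B_n\ge1$ satisfy $B^q=O(n)$.*

1. *Suppose $B^q=o(n)$. Let $\Psi_n(x,y,r)$ be uniformly bounded, uniformly Lipschitz in $r$, and independent of the sample. Then $\sup_{\|u\|\le B}|(P_n-P)\Psi_n(x,y,u(x))|\to0$ in probability.*
2. *For fixed $M\ge1$, with probability $1-o(1)$, all $\|u\|\le B$ satisfy*
$$P(\ell_u-4M)_+\le16P_n(\ell_u-M)_++CB^q/n+o(1).$$

### 2.3 Gradient descent analysis

Define kernel gradient descent, started from the network's own initial function, by
$$J(g)=\widehat{\mathcal R}(\rho G+g),\qquad g_0=0,\qquad g_{i+1}=g_i-4\nabla J(g_i),\qquad f_i=\rho G+g_i.$$

**Lemma 2.4.** *For a wide schedule, $\max_{i\le t}\|f(\cdot;W_i)-f_i\|_\infty$ and $\|\hat f-f_t\|_\infty$ tend to zero in probability.*

The function $J$ is convex and $\frac18$-smooth on $\mathcal H$. Hence the update is nonexpansive, $\|\nabla J(g_i)\|$ is nonincreasing, and $J(g_{i+1})\le J(g_i)-2\|\nabla J(g_i)\|^2$. As in [JLT21], we keep the distance term in the regret inequality: for every $z\in\mathcal H$,
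$$\|g_t-z\|^2+8tJ(g_t)\le\|z\|^2+8tJ(z).\tag{1}$$
Also $\|\nabla J(g_t)\|^2\le J(0)/(2t)$ and $J(0)=O_P(1+\rho)$. So if $t\gg1+\rho$, every fixed $\psi\in\mathcal H$ satisfies
$$P_n\big[(\phi(f_t)-\mathbf 1[y=1])\psi\big]\to0.\tag{2}$$

These tools explain the window. In $t$ steps, gradient descent can make changes of unit size down to scale $h=t^{-1/(d+1)}$. The remaining initialization noise must vanish, which requires $\rho h^{3/2}\ll1$. Each cell of side $h$ must also contain many samples, which requires $nh^d\gg1$.

## 3 Discussion and proof sketch of Theorem 1.4

The logistic loss has bounded derivative, so at scale $h$ one expects $t$ steps to remove an amplitude of only $th^{2s}$. This equals the initial amplitude when
$$h=(\rho/t)^{2/(2d-1)},\qquad A:=\rho h^{3/2}=th^{2s}=(\rho^\gamma/t)^{3/(2d-1)}.\tag{3}$$
Lemma 2.2 then keeps the logits at size $A$, so the sigmoid saturates when $A\to\infty$. Meanwhile (2) forces its local averages to be correct.

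**Lemma 3.1.** *Let the schedule be wide and let $\mu_x$ have a density. With $h,A$ as in (3), suppose $h\to0$, $nh^d\to\infty$ and $A\ge c_0>0$.*

1. *$mh\to\infty$, $\ \mathbb E\|g_t\|^2\le CA^2h^{-2s}$ and $\mathbb EJ(g_t)\le CA$, with $C$ depending only on $d$ and $c_0$.*
2. *If $\chi$ is $\phi$ or $\mathbf 1[\cdot\ge0]$, and $\psi(x,y)$ is bounded and measurable, then $(P_n-P)[\chi(\hat f)\psi]\to0$ in probability.*
3. *If $\psi(x)$ is bounded and measurable, then $\int(\phi(\hat f)-p)\psi\,d\mu_x\to0$ in probability.*

## 4 Concluding remarks and open problems

**Low dimensions.** The exact window for $d\le2$ remains open. Our arguments use that the tangent space, of smoothness $(d+1)/2$, is strictly smoother than the initialization, of smoothness $3/2$.

**Narrow networks.** The threshold is proved for wide schedules. A narrow network could also erase its initialization by moving neurons of opposite signs onto one another. Does this raise the critical temperature?

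**Ensembles.** In Theorem 1.4, spatial averages of the predictions recover $p$. Does averaging over independent initializations recover it in $L^2(\mu_x)$?

## References

- [Bac17] F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.
- [BLR26] A. Buna, S. X. Liu, P. Rebeschini. Minimax optimal early-stopped gradient descent for Gaussian mixture classification. arXiv:2608.06250.
- [BS67] M. Birman, M. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik*, 1967.
- [Buc22] S. Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. *COLT*, 2022.
- [CH67] T. Cover, P. Hart. Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory*, 1967.
- [CLL24] G. Chen, Y. Li, Q. Lin. On the impacts of the random initialization in the neural tangent kernel theory. *NeurIPS*, 2024.
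- [COB19] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.
- [DS80] T. Dupont, R. Scott. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*, 1980.
- [HHLS23] M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.
- [JLT21] Z. Ji, J. D. Li, M. Telgarsky. Early-stopped neural networks are consistent. *NeurIPS*, 2021.
- [LXCL23] J. Lai, M. Xu, R. Chen, Q. Lin. Generalization ability of wide neural networks on $\mathbb R$. arXiv:2302.05933.
- [MCN21] H. Mehta, A. Cutkosky, B. Neyshabur. Extreme memorization via scale of initialization. *ICLR*, 2021.
- [NB20] P. Nakkiran, Y. Bansal. Distributional generalization: a new kind of generalization. Preprint, 2020.
- [Pol02] D. Pollard. *A User's Guide to Measure Theoretic Probability*. Cambridge, 2002.
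- [RZ19] A. Rakhlin, X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*, 2019.
- [Ste05] I. Steinwart. Consistency of support vector machines and other regularized kernel classifiers. *IEEE Trans. Inform. Theory*, 2005.
- [WBTY25] J. Wu, P. Bartlett, M. Telgarsky, B. Yu. Benefits of early stopping in gradient descent for overparameterized logistic regression. *ICML*, 2025.
- [XJ26] J. Xiao, H. Jia. Ideal paths for approximating logistic gradient descent trajectories at large initialization. arXiv:2610.04142.
- [ZXLM20] Y. Zhang, Z.-Q. J. Xu, T. Luo, Z. Ma. A type of generalization error induced by initialization in deep neural networks. *MSML*, 2020.

## A Proof of sufficiency and supporting results

Throughout the appendices, limits of random quantities are in probability.

### A.1 Technical preliminaries

**Proof of Lemma 2.1.** Let $G_h$ be $G$ convolved with a fixed smooth, even probability density, rescaled to have support in the ball of radius $h$. The signs $a_j$ eliminate cross terms, so both expectations equal those for a single neuron $w=(v,v_0)$.

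Convolution leaves this neuron unchanged outside the slab $|v^\top x+v_0|\le h|v|$, and changes it by at most $h|v|$ inside. Given $v$, a fixed $x$ lies in the slab with probability at most $h|v|$. Hence $\mathbb ED_h(x)^2\le h^3\mathbb E|v|^3$.

Derivatives of order $l\ge2$ of the smoothed neuron are $O(|v|h^{1-l})$, and they vanish outside the slab, which has width $2h$. Its squared $H^l(\mathcal X)$ norm is thus at most $C|w|^2h^{3-2l}$. Since $s\ge2$, (F4) gives the same bound for $l=s$. ∎

**Proof of Lemma 2.2.** Put $\delta=\sqrt\epsilon$ and $b=\delta h$. The grid cubes of side $b$ inside $\mathcal X$ cover all but $O(\delta)$ of its volume. Choose one uniformly and let $x_0$ be its center. Draw $N=\dim\mathcal P+1$ independent uniform points $X_l=x_0+b\xi_l$ in it. Choose measurably a unit vector $\lambda=\lambda(\xi)$ with $\sum_l\lambda_l\pi(\xi_l)=0$ for all $\pi\in\mathcal P$. Define
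$$S=b^{-3/2}\sum_l\lambda_lG(X_l),\qquad U=\sum_l\lambda_lu(X_l).$$
Fix $G$ and $\|u\|\le C_0h^{-s}$. By (F3), $\mathbb EU^2\le Cb^{2s}\|u\|^2\le C\delta^4$. So $|U|\le\delta^{7/4}$ except with probability $C\sqrt\delta$.

Suppose the set in the lemma occupies a fraction $\vartheta$ of the union of the cubes. By Jensen's inequality, it contains all $N$ points with probability at least $\vartheta^N$. In that event $|\delta^{3/2}S+U|\le\sqrt N\delta^2$. Therefore
$$\vartheta^N\le C\sqrt\delta+\Pr\big[|S|\le C\delta^{1/4}\bigm|G\big],\tag{4}$$
and the right side does not depend on $u$.

Now condition on $(x_0,\xi)$ instead. Then $S=m^{-1/2}\sum_ja_jZ_j$, where the $Z_j$ are iid copies of
$$Z=(2b)^{-1/2}\,T_v\!\left(\frac{v^\top x_0+v_0}b\right),\qquad T_v(r)=\sum_l\lambda_l\sigma(r+v^\top\xi_l).$$
Because $\lambda$ annihilates affine functions, $T_v$ is supported on $|r|\le C|v|$ and bounded by $C|v|$. It is not identically zero when the $v^\top\xi_l$ are distinct, since its slope jumps by $\lambda_l$ at $-v^\top\xi_l$. With $\varphi$ the standard normal density,
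$$\mathbb EZ^2=\tfrac12\mathbb E_v\!\int T_v(r)^2\varphi(br-v^\top x_0)\,dr\ \ge\ \tfrac12\mathbb E_v\Big[\varphi(C|v|)\int T_v^2\Big]=:\kappa(\xi).$$
Here $\kappa(\xi)>0$ almost surely, and it depends on neither $n$ nor $\epsilon$. The same change of variables gives $\mathbb E|Z|^3\le Cb^{-1/2}$. By the Berry–Esseen theorem,
$$\Pr\big[|S|\le C\delta^{1/4}\bigm|x_0,\xi\big]\le\min\Big\{1,\ \frac{C\delta^{1/4}}{\kappa^{1/2}}+\frac{C}{\kappa^{3/2}\sqrt{mb}}\Big\}.$$
Take expectations in (4). Let $n\to\infty$ and then $\delta\to0$, using dominated convergence. ∎

### A.2 Generalization proofs

**Proof of Lemma 2.3.** For part 1, (F2) gives a cover of size $e^{o(n)}$ at each fixed accuracy. Apply Hoeffding's inequality and a union bound.

For part 2, put $L_j=2^jM$ for $j\ge2$. Since $\ell_u\le1+B$, only the $O(\ln n)$ levels with $L_j\le1+B$ matter. The multiplicative Chernoff bound gives $P(E)\le2P_n(E)+8v/n$ for any fixed event $E$, except with probability $e^{-v}$. Apply it to $\{\ell_{u'}>3L_j/4\}$, for each $u'$ in an $L_j/4$-cover. With probability $1-o(1)$, all $u$ and all relevant $j$ satisfy
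$$P(\ell_u>L_j)\le2P_n(\ell_u>L_j/2)+C\frac{(B/L_j)^q+\ln n}{n}.$$
Multiply by $L_j$ and sum, using
$$(r-4M)_+\le\sum_jL_j\mathbf 1[r>L_j],\qquad\sum_jL_j\mathbf 1[r>L_j/2]\le8(r-M)_+.$$
Since $q>1$, the error terms total $O((B^q+B\ln n)/n)$, and $B\ln n=o(n)$. ∎

**Lemma A.1.** *Let $n^{-1/d}\le h\le1$ and $A\ge\max\{c,\rho h^{3/2}\}$. Suppose $\|g_t\|=O_P(Ah^{-s})$ and $J(g_t)=O_P(A)$. Then $u=(g_t+\rho G_h)/A$ satisfies*
$$f_t=Au+\rho D_h,\qquad\|u\|=O_P(h^{-s}),\qquad\mathcal R(u)=O_P(1),\qquad\mathcal R(f_t)=O_P(A).$$

*Proof.* Lemma 2.1 gives the norm bound, and shows that $P|\rho D_h|$ and $P_n|\rho D_h|$ are $O_P(A)$. Since $\ell(r)\le\ln2+\ell(Ar)/A$, we get $\widehat{\mathcal R}(u)=O_P(1)$. As $h^{-sq}\le n$, Lemma 2.3(2) gives $\mathcal R(u)=O_P(1)$. The last claim follows from $\ell(Ar)\le\ln2+A\ell(r)$. ∎

### A.3 Optimization proofs

We first record a stability property. If the logit at $x_k$ is perturbed by $e_k$ in one kernel update, the update changes by at most
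$$\frac1n\sum_k|e_k|\tag{5}$$
in $\mathcal H$, because $\phi$ is $\frac14$-Lipschitz. By nonexpansiveness, these errors at worst add over the steps.

**Proof of Lemma 2.4.** Let $r_{i,k}=\mathbf 1[y_k=1]-\phi(f(x_k;W_i))\in[-1,1]$. Each row of $W$ travels at most $\tau=4t/(\rho\sqrt m)$ during training. Integrating along one step gives
$$f(x;W_{i+1})-f(x;W_i)=\frac4n\sum_kr_{i,k}K_i(x_k,x),$$
$$K_i(x',x)=\frac{\tilde x^\top\tilde x'}m\sum_j\mathbf 1[w_{i,j}^\top\tilde x'\ge0]\int_0^1\mathbf 1\big[((1-v)w_{i,j}+vw_{i+1,j})^\top\tilde x\ge0\big]\,dv.$$
An indicator at $x$ can differ from its initial value only if $|w_{0,j}^\top\tilde x|\le\tau|\tilde x|$, which has probability at most $\tau$. Intersections of two halfspaces form a VC class, so
$$e:=\max_{i<t}\|K_i-K\|_\infty\le2\tau+O_P(m^{-1/2})=O_P(t/\omega).$$

Let $\bar g_i=\frac4n\sum_{i'<i}\sum_kr_{i',k}K(x_k,\cdot)$. Then $\|f(\cdot;W_i)-\rho G-\bar g_i\|_\infty\le4te$, and (5) gives $\|\bar g_i-g_i\|\le4t^2e$. Hence $\|f(\cdot;W_i)-f_i\|_\infty\le8t^2e$ for all $i\le t$.

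If iterate $i$ is selected, then $J(g_i)\le J(g_t)+16t^2e$. Cauchy–Schwarz and the descent inequality give
$$\|g_t-g_i\|^2\le8t\,(J(g_i)-J(g_t))=O_P(t^4/\omega).$$
Both claims follow, since $t^4/\omega\le\omega^{-1/5}\to0$. ∎

### A.4 Proof of Theorem 1.1: 4 ⇒ 1 ⇒ 2 ⇒ 3

The last two implications follow from the standard inequalities, proved in [JLT21],
$$\tfrac12(\mathcal R_z(f)-\overline{\mathcal R}_z)^2\le2\int(\phi(f)-p)^2d\mu_x\le\mathcal R(f)-\overline{\mathcal R}.$$

Assume condition 4 and fix $\epsilon\in(0,1)$. Clipping the Bayes logit and approximating it in $L^1(\mu_x)$ gives a smooth $f^*$ with $\mathcal R(f^*)\le\overline{\mathcal R}+\epsilon$.

Take $h=t^{-1/(2s)}$, so that $\rho h^{3/2}\to0$. By Lemma 2.1, $\|\rho G_h\|^2=o_P(t)$, and $P|\rho D_h|$ and $P_n|\rho D_h|$ tend to zero. Apply (1) with $z=f^*-\rho G_h$, and put $u=g_t+\rho G_h=f_t-\rho D_h$. With probability $1-o(1)$,
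$$\|u\|\le B:=4\sqrt t,\qquad\widehat{\mathcal R}(u)\le\overline{\mathcal R}+2\epsilon.$$
Condition 4 gives $B^q=o(n)$.

Choose $T\ge1$ with $\ell(T)\le\epsilon$, and let $M=\ell(-T)$. Clipping $u$ to $[-T,T]$ produces a loss of at most $\min\{\ell_u,M\}+\epsilon$. Thus $P\min\{\ell_u,M\}\ge\overline{\mathcal R}-\epsilon$. By Lemma 2.3(1),
$$P_n(\ell_u-M)_+=\widehat{\mathcal R}(u)-P_n\min\{\ell_u,M\}\le3\epsilon+o_P(1).$$
Both parts of Lemma 2.3 now yield
$$\mathcal R(u)=P\min\{\ell_u,4M\}+P(\ell_u-4M)_+\le\overline{\mathcal R}+50\epsilon+o_P(1).$$
Finally, $P|\hat f-u|\to0$ by Lemma 2.4, and $\epsilon$ was arbitrary. ∎

## B Proof of Theorem 1.4

**Proof of Lemma 3.1.**

*Part 1.* Eventually $\rho\ge c_0$. Hence $t\to\infty$ and $h\ge(c_0/t)^{2/(2d-1)}$, so $m\ge t^{10}$ gives $mh\to\infty$. For $z=-\rho G_h$, Lemma 2.1 gives $\mathbb E\|z\|^2\le CA^2h^{-2s}$ and $\mathbb EJ(z)\le\ln2+CA$. Apply (1), using $t=Ah^{-2s}$.

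*Part 2.* We may assume $0\le\psi\le1$. Put $F=f_t/A=h^{-3/2}G+g_t/A$. Part 1, Lemma 2.2 and absolute continuity give
$$\lim_{\epsilon\downarrow0}\limsup_n\mathbb E\,\mu_x(|F|\le\epsilon)=0.\tag{6}$$
For $\epsilon\le1/4$, define
$$\chi^\pm(r)=\frac1\epsilon\int_0^\epsilon\chi(A(r\pm v))\,dv.$$
These functions are $1/\epsilon$-Lipschitz and satisfy $\chi^-(r)\le\chi(Ar)\le\chi^+(r)$. They differ by at most $4\sqrt\epsilon$ when $|r|\ge\sqrt\epsilon$. For the sigmoid, this uses $|v|\phi'(v)\le1$.

Since $h^{-sq}=o(n)$, Lemma 2.3(1) applies to $\chi^\pm(h^{-3/2}G(x)+r)\psi(x,y)$. With Lemma 2.4 it gives
$$\big|(P_n-P)[\chi(\hat f)\psi]\big|\le4\sqrt\epsilon+\mu_x(|F|\le\sqrt\epsilon)+o_P(1).$$
Now use (6).

*Part 3.* For smooth $\psi$, combine (2), Lemma 2.4, part 2 and the law of large numbers. Smooth functions are dense in $L^1(\mu_x)$, and $|\phi(\hat f)-p|\le1$. ∎

**Proof of Theorem 1.4.** By (3), the hypotheses say that $h\to0$, $A\to\infty$ and $nh^d\to\infty$. Part 1 follows from (6) and Lemma 2.4. Thus $\phi(\hat f)$, $\phi(\hat f)^2$ and $\mathbf 1[\hat f\ge0]$ differ by $o_P(1)$ in $L^1(\mu_x)$.

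Lemma 3.1(3) now gives part 2, along with
$$\int(\phi(\hat f)-p)^2d\mu_x\to\int(p-2p^2+p^2)\,d\mu_x,$$
$$\mathcal R_z(\hat f)=\int\big(p+(1-2p)\mathbf 1[\hat f\ge0]\big)d\mu_x\to2\int p(1-p)\,d\mu_x.$$
Lemma 3.1(2) transfers the second limit to the training error.

The upper bound in part 4 follows from Lemmas 3.1(1) and A.1. The lower bound follows from (6) and
$$\mathcal R(f)\ge\int\min\{p,1-p\}\,|f|\,d\mu_x,\tag{7}$$
since $\overline{\mathcal R}>0$ makes the weight $\min\{p,1-p\}$ positive on a set of positive measure. ∎

## C Proofs of the lower bounds

### C.1 Proof of Theorem 1.1: 3 ⇒ 4

Suppose condition 3 holds and condition 4 fails. Pass to a subsequence on which $t=O((1+\rho)^\gamma)$ or $t\ge cn^{1+1/d}$. We pass to further subsequences so that the ratios of schedule parameters used below converge in $[0,\infty]$.

Unless stated otherwise, $\mu_x$ is uniform and $p\equiv\frac12+\beta$, with $\beta\in(0,\frac14]$ to be chosen. The excess misclassification risk is $2\beta\mu_x(\hat f<0)$. Hence, for every such $\beta$ and every $\epsilon>0$,
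$$\mu_x(\hat f<0)\to0,\qquad\mu_x(f_t\le-\epsilon)\to0.\tag{8}$$
Let $X\sim\mu_x$ be a fresh input.

**Case 0: $t=O(1+\rho)$.** Suppose first that $\rho\ge c$. Then $\|g_t\|_\infty\le2t\le C\rho$. Given $X$, the variable $G(X)$ is asymptotically centered normal with variance at least $1/4$. So $\Pr[f_t(X)\le-\rho]$ stays bounded away from zero, contradicting (8).

Otherwise $\rho\to0$ and $t$ is bounded. Put mass $1-\kappa$ on $(0,+1)$ and mass $\kappa$ on $(x',-1)$, where $x'\ne0$. The residual at $0$ is always positive, and at the first step it tends to $1/2$. Thus
$$f_t(x')\ge2(1-\kappa)K(0,x')-2t\kappa-o_P(1).$$
Since $K(0,x')>0$, the atom $x'$ is misclassified for small fixed $\kappa$, contradicting condition 3.

From now on $t\gg1+\rho$. Define
$$A_0=\rho n^{-3/(2d)},\qquad\theta=tn^{-1-1/d}.$$
The failure of condition 4 means that $\theta=O(A_0^\gamma)$ or $\theta\ge c$.

**Case 1: $\theta\ll1+A_0$.** We claim that $\theta\ll A_0$ and $\theta=O(A_0^\gamma)$. If $A_0\ge c$, both are immediate. If $A_0\to0$, then $\theta\to0$, so $\theta=O(A_0^\gamma)=o(A_0)$.

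For $h,A$ as in (3), these two claims say that $nh^d\to\infty$ and $A\ge c_0$. So Lemma 3.1 applies and gives $P\phi(\hat f)\to\frac12+\beta$. Together with (8), this implies
$$P|\phi(f_t)-\tfrac12|\to\beta.$$
On the other hand, Lemmas 3.1(1) and 2.2 give $c_1>0$, independent of $\beta$, with the following property. For large $n$, with probability at least $1/2$, we have $|f_t|\ge c_1$ on half of the ball. This is a contradiction for small $\beta$.

**Case 2: $\theta\ge c(1+A_0)$.** Now set $h=n^{-1/d}$, so that $A_0=\rho h^{3/2}$ and $t=\theta h^{-2s}$.

Place a bump $\zeta_k$ at each $x_k$. Its radius $r_k$ is the minimum of $h$ and half the distance to the nearest other sample point. For $\tau<1$, $\Pr[r_k\le\tau h]\le(2\tau)^d$. As $d\ge3$, this gives $\mathbb Er_k^{-j}\le Ch^{-j}$ for $j\in\{0,1,2\}$. For $L>0$, let
$$z_L=-\rho G_h+\sum_k\big(Ly_k-\rho D_h(x_k)\big)\zeta_k,$$
so that $J(z_L)=\ell(L)$. Use Lemma 2.1 and (F4) at orders $\lfloor s\rfloor$ and $\lceil s\rceil$, followed by interpolation and Cauchy–Schwarz. This gives $\mathbb E\|z_L\|^2\le C(A_0+L)^2h^{-2s}$. By (1),
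$$\mathbb EJ(g_t)\le\ell(L)+\frac{C(A_0+L)^2}\theta,\qquad\mathbb E\|g_t\|^2\le C\big((A_0+L)^2+\theta\ell(L)\big)h^{-2s},\tag{9}$$
with $C$ independent of $\beta$ and $L$.

Take $L=\ln(2+\theta)$ and $A=A_0+L$. Then $\theta\ell(L)\le1$ and $A=O(\theta)$, so Lemma A.1 applies. With (7), it gives
$$f_t=Au+\rho D_h,\qquad\|u\|=O_P(h^{-s}),\qquad P|u|=O_P(1),\qquad f_t(X)=O_P(A).\tag{10}$$

**Case 2a: $A_0\ll L$, so label noise dominates.** Here $f_t/A-u\to0$ in both $L^1(P)$ and $L^1(P_n)$. By (8), $\mu_x(u\le-\epsilon)\to0$ for every $\epsilon>0$. We transfer this to the sample.

The grid cubes of side $h$ inside $\mathcal X$ contain all but $o_P(n)$ sample points. By (F3) and (10),
$$\sum_QM_Q\le CnP|u|+C\sqrt{nh}\,\|u\|=O_P(n).$$
So only $O_P(n/M)$ cubes have $M_Q>M$. In any other cube, a single point with $u\le-2\epsilon$ forces $u\le-\epsilon$ on a fraction $c(\epsilon,M)>0$ of the cube. As $M$ is arbitrary, only $o_P(n)$ cubes contain such a point.

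The sample counts $n_Q$ satisfy $\sum_Qn_Q^2=O_P(n)$. By Cauchy–Schwarz, those cubes therefore contain $o_P(n)$ samples. We conclude that
$$P_n(f_t\le-\epsilon A)\to0\qquad\text{for every }\epsilon>0.\tag{11}$$

If $\theta\to\infty$, then $A\sim L$, and (9) gives $J(g_t)=O_P(L^2e^{-L})$. All but $o_P(n)$ samples then have $y_kf_t(x_k)\ge L/2$. The fraction of negative labels tends to $\frac12-\beta\ge\frac14$, contradicting (11).

If $\theta$ is bounded, then so is $A$, and $A_0\to0$. Equation (2) with $\psi=1$, together with (11), gives $P_n|\phi(f_t)-\frac12|\to\beta$. By Jensen's inequality,
$$J(g_t)\ge-\ln\big(\tfrac12+P_n|\phi(f_t)-\tfrac12|\big)\ge\ln2-2\beta-o_P(1).$$
But $\ell'(0)<0$, so (9) with a small constant in place of $L$ gives $\mathbb EJ(g_t)\le\ln2-c_2$ for large $n$. Here $c_2>0$ does not depend on $\beta$. Taking $\beta<c_2/2$ gives a contradiction.

**Case 2b: $A_0\ge cL$, so initialization noise dominates.** Given the inputs, apply (F5) at $x_1,\dots,x_n,X$ with $\delta=\sqrt n\,h^{3/2}/(t\ln n)$. This is allowed, because $\sqrt m\ge t^5$ and $t\ge cn^{1+1/d}$ give
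$$\frac{n^{5/2}}{\delta^3\sqrt m}\le Cn^{5/(2d)-1}\ln^3n\to0.$$
Construct the resulting Gaussian vector $\Gamma\in\mathbb R^{n+1}$ without using the labels. Rerun kernel gradient descent with $\Gamma$ in place of the values of $G$, and let $Y=\rho\Gamma_{n+1}+g_t'(X)$ be its output at $X$. By (5), with probability $1-o(1)$,
$$|Y-f_t(X)|\le3\rho\delta(1+t/\sqrt n)=o(A_0).$$

The function $g_t'$ depends only on the sample and on $\Gamma_1,\dots,\Gamma_n$. Given these and $X$, the variable $Y$ is Gaussian, with some mean $\bar Y$ and standard deviation $\rho v$. Here $v$ is the distance from $\Sigma(X,\cdot)$ to the span of the $\Sigma(x_k,\cdot)$, in the RKHS of $\Sigma$.

Let $r=\min\{h,\min_k|X-x_k|\}$, so that $h/r=O_P(1)$. The bump of radius $r$ at $X$ equals one at $X$ and vanishes on the sample. By (F1) and (F4), its norm in this RKHS is at most $Cr^{-3/2}$. Pairing with it gives $v\ge cr^{3/2}$, and hence $A_0/(\rho v)=O_P(1)$.

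By (10), $Y/(\rho v)=O_P(1)$, and therefore $\bar Y/(\rho v)=O_P(1)$. Conditional Gaussianity now gives $\liminf\Pr[Y\le-\rho v]>0$. Since $\hat f(X)-Y=o_P(\rho v)$, this contradicts (8). ∎

### C.2 Proof of Proposition 1.3

Condition on the sample. Every $g_i$ lies in $V=\operatorname{span}\{K(x_k,\cdot)\}$, which has dimension at most $n$ and is independent of $G$.

Tile a fixed cube $Q_0\subset\mathcal X$ by $N$ cubes of side $b$, where $4n\le N\le Cn$. Each offset within a tile defines a grid of $N$ points $X_l$. Place disjoint bumps $\zeta_l$ of radius $b/2$ at these points. By (F1) and (F4), every $\lambda\in\mathbb R^N$ satisfies
$$|\lambda|^2=\Big\langle\sum_l\lambda_l\Sigma(X_l,\cdot),\sum_l\lambda_l\zeta_l\Big\rangle_\Sigma\le Cb^{-3/2}|\lambda|\Big(\sum_{l,l'}\lambda_l\lambda_{l'}\Sigma(X_l,X_{l'})\Big)^{1/2}.$$
So the covariance of $G$ on the grid dominates $cb^3I$.

Apply (F5) with $\delta=1/\ln n$, which is allowed since $m\ge n^6$. Note that $\delta=o(b^{3/2}\sqrt N)$. The resulting Gaussian vector has the law of $\Gamma'+c'b^{3/2}Z$, with $Z$ standard Gaussian and independent of $\Gamma'$.

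Let $S$ be a set of at least $N/2$ grid points. The restriction of $V$ to $S$ has codimension at least $N/4$ in $\mathbb R^S$. Bounding the Gaussian density, $Z|_S$ lies within $\epsilon\sqrt N$ of a given translate of this subspace with probability at most $(C\epsilon)^{N/4}$. For small fixed $\epsilon$, the union bound over the at most $2^N$ sets $S$ tends to zero.

The hypothesis on $\rho$ keeps $\rho b^{3/2}$ bounded below. So there is $c_3>0$ such that, with probability $1-o(1)$ uniformly in the offset, every $g\in V$ has $|\rho G+g|\ge c_3$ at half of the grid points or more.

By Fubini's theorem and Markov's inequality, with probability $1-o(1)$ this holds for at least half of all offsets. Then every $f_i$ has $|f_i|\ge c_3$ on at least a quarter of $Q_0$. Lemma 2.4 transfers this to every network iterate, which completes the proof. ∎
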